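\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Nb}{{\mathbb{N}}}
\newcommand{\R}{{\cal R}}
\newcommand{\D}{{\cal D}}
\newcommand{\W}{{\cal W}}
\newcommand{\one}{{\mathbf{1}}}

\begin{document}

\title{Algorithmic Kamae-Weiss theorems for arbitrary selections of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study which infinite sets of coordinates preserve randomness when they are used to select subsequences.
Van Lambalgen (1987) conjectured an algorithmic form of the Kamae-Weiss theorem, and Takahashi (2011) proved two variants for selectors that are random, in a suitable sense, for a computable probability.
We show that an infinite set preserves Martin-L\"of randomness if and only if it is \(K\)-trivial. The same holds for injections of the natural numbers.
In particular the conjecture fails even for sets of density one.
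We also show that an infinite set preserves complexity rate one if and only if it has positive lower density and complexity rate zero.
\end{abstract}

\section{Introduction}
This paper is about subsequences taken along a fixed set of coordinates.
The sets of positive lower density that preserve normality were determined by Kamae \cite{kamae73} and Weiss \cite{weiss71}.
Van Lambalgen \cite{lambalgen87} proposed a counterpart for Martin-L\"of randomness, and Takahashi \cite{takahashi11,takahashi12} obtained two counterparts for special classes of sets.
Here we give necessary and sufficient conditions that apply to every infinite set.

Write \(\Nb=\{1,2,\ldots\}\), \(\Omega=\{0,1\}^{\Nb}\) and \(x_1^n=x_1\cdots x_n\), and let \(\lambda\) be the uniform measure on \(\Omega\).
For an injection \(\tau:\Nb\to\Nb\) put \(x\circ\tau=x_{\tau(1)}x_{\tau(2)}\cdots\) and \(\tau_1^n=(\tau(1),\ldots,\tau(n))\).
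For a finite sequence \(\sigma\) of natural numbers, the string \(x\circ\sigma\) is defined in the same way.
We call \(y\in\Omega\) a \emph{selector} if it has infinitely many ones.
If \(\tau\) lists their positions in increasing order, we write \(x/y\) for \(x\circ\tau\), and \(x_1^n/y_1^n\) for the part of \(x/y\) that comes from \(x_1^n\).
The lower density of \(y\) is \(\underline{d}(y)=\liminf_n\frac1n\sum_{i\le n}y_i\).

\begin{theorem}[Kamae-Weiss]
Let \(\underline d(y)>0\). Then \(x/y\) is normal for every normal \(x\) if and only if \(y\) has Kamae entropy zero.
\end{theorem}
Kamae entropy zero means that every weak limit point of the empirical measures of the shifts of \(y\) has entropy zero.

Let \(K\) be prefix complexity, let \(\R\) be the set of Martin-L\"of random sequences for \(\lambda\), and let \(\R^y\) be its relativization to \(y\). Put
\[\D=\{x\in\Omega\mid \lim_n K(x_1^n)/n=1\}.\]
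The conjecture of van Lambalgen, as stated in \cite{takahashi11}, is that under a suitable restriction on \(y\),
\begin{equation}\label{conj}
\lim_n K(y_1^n)/n=0\quad\Longleftrightarrow\quad \forall x\in\R\ \ x/y\in\R .
\end{equation}
The following two results are proved in \cite{takahashi11}. They leave the conjecture undecided.
\begin{itemize}
\item[(T1)] Let the selector \(y\) be Martin-L\"of random for a computable probability. Then \(x/y\in\R^y\) for all \(x\in\R\) if and only if \(y\) is computable.
\item[(T2)] Let \(y\) have a positive limiting density, and suppose that for some computable probability \(P\) the sequences \(K(y_1^n)/n\) and \(-\frac1n\log P(y_1^n)\) converge to the same limit.
Then \(K(x_1^n/y_1^n\mid y_1^n)/|x_1^n/y_1^n|\to1\) for all \(x\in\D\) if and only if \(K(y_1^n)/n\to0\).
\end{itemize}
In both, the selector is available as side information when the randomness of \(x/y\) is judged.
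We remove the hypotheses on \(y\), and we show that the side information makes no difference.
The right side of (\ref{conj}) turns out to be equivalent to \emph{\(K\)-triviality}, that is, to \(K(y_1^n)\le K(n)+O(1)\).

The closest earlier result that we know is due to Kuyper and Miller \cite{KM17}: bitwise addition of \(a\) modulo 2 maps \(\R\) into \(\R\) if and only if \(a\) is \(K\)-trivial.
They also treat weak 2-randomness. See \cite{KiharaMiyabe} for related results on addition.
As in their work, we start from a covering property and use independence to bound a family of candidates.
Selection needs further arguments, which are compared with the additive case in Section~3.

\section{Results}
We prove a Martin-L\"of randomness version of the Kamae-Weiss theorem first, and then two complexity rate versions.

Logarithms have base 2, and \(d(\cdot,\cdot)\) is the Hamming distance between sequences of equal length.
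A set is \emph{effectively open} if it is the union of a recursively enumerable (r.e.) family of cylinders, or of rational intervals in the case of the real line.
Complements of such sets are \emph{effectively closed}.
A sequence is \emph{weakly 2-random} if it lies in no null set \(\bigcap_jV_j\) with \(V_j\) uniformly effectively open.
These sequences form a set \(\W\subset\R\).
We use the following facts, see \cite{DH10,nies09}.
\begin{itemize}
\item[(A)] If uniformly effectively open sets have summable measures, then a Martin-L\"of random sequence (or real number) lies in only finitely many of them.
The halting probability of the universal prefix machine is a random real. Also \(\R\subset\D\).
\item[(B)] If \(A\) is an r.e.~set of pairs \((u,k)\) with \(\sum_{(u,k)\in A}2^{-k}<\infty\), then \(K(u)\le k+O(1)\) for \((u,k)\in A\).
\item[(C)] A sequence \(y\in\Omega\) is \(K\)-trivial if and only if \(\R^y=\R\) (Nies \cite{nies05}).
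\item[(D)] If \(u_n,v_n\in\{0,1\}^n\) and \(d(u_n,v_n)=o(n)\), then \(|K(u_n)-K(v_n)|=o(n)\).
\end{itemize}

Our main result is the following. Condition (i) is \(K\)-triviality for functions in the sense of \cite{MN13}.

\begin{proposition}\label{ml}
For an injection \(\tau:\Nb\to\Nb\) the following are equivalent:\\
(i) \(K(\tau_1^n)\le K(n)+O(1)\).\\
(ii) \(\forall x\in\R\ \ x\circ\tau\in\R^\tau\).\\
(iii) \(\forall x\in\R\ \ x\circ\tau\in\R\).\\
(iv) \(\forall x\in\W\ \ x\circ\tau\in\R\).\\
If \(\tau\) lists the ones of a selector \(y\) in increasing order, these conditions hold if and only if \(y\) is \(K\)-trivial.
\end{proposition}

The proof uses three lemmas. The first is a standard covering argument, cf.~\cite{BM12,KM17}.

\begin{lemma}\label{cover}
Let \(C_1,C_2,\ldots\subset\Omega\) be clopen sets such that each \(x\in\W\) lies in only finitely many of them.
Then there are an effectively closed \(Q\) with \(\lambda(Q)>0\) and an \(n_0\) such that \(Q\cap C_n=\emptyset\) for all \(n>n_0\).
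\end{lemma}
Proof)
Suppose not. Take a nonempty effectively closed \(Q_0\subset\R\).
A null effectively closed set contains no random sequence, so every nonempty effectively closed subset of \(Q_0\) has positive measure.
List the countably many null sets in the definition of \(\W\) as \(\bigcap_jV_{k,j}\), \(k\in\Nb\).

Let \(Q_{k-1}\subset Q_0\) be nonempty and effectively closed. By assumption it meets some \(C_n\) with \(n>k\).
The intersection has positive measure, so \(Q_k:=(Q_{k-1}\cap C_n)\setminus V_{k,j}\) is nonempty for some \(j\). It is again effectively closed.
By compactness there is a point in \(\bigcap_kQ_k\). This point belongs to \(\W\) and to infinitely many \(C_n\), a contradiction.
\qed

\medskip
We also need Solovay's function, see \cite{BDNM15}.
Code triples injectively by natural numbers \(\langle n,w,t\rangle\ge n\), where \(n,t\in\Nb\) and \(w\) is a binary string. The coding is computable and has decidable range.
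Put \(g(m)=|w|\) if \(m=\langle n,w,t\rangle\) and the universal prefix machine outputs \(n\) on input \(w\) in exactly \(t\) steps. Put \(g(m)=m\) otherwise.
Then \(g\ge1\) is computable. Let
\[p_n=2^{-g(n)},\qquad \alpha=\sum_np_n .\]
The real \(\alpha\) is the halting probability plus a computable real, so it is random. Moreover
\begin{equation}\label{sol}
K(\tau_1^m)\le g(m)+O(1)\text{ for all }m\ \Longrightarrow\ K(\tau_1^n)\le K(n)+O(1)\text{ for all }n.
\end{equation}
Indeed, let \(w\) be a shortest program for \(n\), let \(t\) be its running time, and put \(m=\langle n,w,t\rangle\). Then \(g(m)=K(n)\), and \(\tau_1^n\) can be computed from \(\tau_1^m\).

A \emph{tree} is a set \(T\) of finite sequences of natural numbers that is closed under prefixes. It may be infinitely branching.
We say that \(\tau\) is a \emph{path} of \(T\) if \(\tau_1^n\in T\) for all \(n\).
Define the set of \emph{branching levels}
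\[B_n(T)=\{i\le n\mid \text{two members of \(T\) of length \(n\) first differ at place \(i\)}\}.\]

\begin{lemma}\label{tree}
If an injection \(\tau\) satisfies (iv), then it is a path of an r.e.~tree \(T\) with \(\sum_np_n\,\#B_n(T)<\infty\).
\end{lemma}
Proof)
For finite \(F\subset\Nb\) let \(\chi_F(x)=(-1)^{\sum_{i\in F}x_i}\).
These functions are orthonormal in \(L^2(\lambda)\), and \(\chi_F\chi_{F'}=\chi_{F\triangle F'}\).
We say that a function \emph{has degrees in} \(J\) if it is a finite linear combination of functions \(\chi_F\) with \(\#F\in J\).

\smallskip\noindent\emph{The test.}
For each nonempty binary string \(v\), with \(n=|v|\), choose computably an integer \(m_v>2n^2\) so that the intervals
\[J_v=[\,m_v-2n^2,\ g(n)m_v+2n^2\,]\]
are pairwise disjoint as \(v\) ranges over all nonempty strings.
For \(1\le r\le g(n)\) let \(I_{v,r}\) be the set of integers in \((n+(r-1)m_v,\ n+rm_v]\).
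Put \(N_n=n+g(n)\max_{|v|=n}m_v\).
Let \(E_n\) consist of the strings \(z\in\{0,1\}^{N_n}\) such that, for \(v=z_1^n\), the sum \(\sum_{i\in I_{v,r}}z_i\) is even for every \(r\le g(n)\).

The set \(E_n\) contains a fraction \(p_n\) of \(\{0,1\}^{N_n}\). By (A), a random sequence has a prefix in \(E_n\) for only finitely many \(n\).
By (iv) and Lemma~\ref{cover}, there are \(n_0\) and an effectively closed \(Q\) with \(\lambda(Q)>0\) such that
\[x\circ\tau_1^{N_n}\notin E_n\qquad(x\in Q,\ n>n_0).\]
By Bessel's inequality, only finitely many \(F\) satisfy \(|\int_Q\chi_F\,d\lambda|>\lambda(Q)/2\).
Hence there is \(c\) such that for all distinct \(a,b>c\),
\begin{equation}\label{pair}
\lambda\{x\in Q\mid x_a\ne x_b\}=\frac12\int_Q(1-\chi_{\{a,b\}})\,d\lambda\ \ge\ \frac{\lambda(Q)}4 .
\end{equation}
Since \(\tau\) is injective, we can enlarge \(n_0\) so that \(\tau(n)>c\) for all \(n>n_0\).

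\smallskip\noindent\emph{The tree.}
Let \(T\) consist of the finite sequences \(\rho\) that agree with \(\tau\) in the first \(\min(|\rho|,n_0)\) places and satisfy the following for every \(n\) with \(n_0<n\le|\rho|\):
\begin{itemize}
\item \(\rho(n)>c\);
\item \(\rho_1^n\) has an injective extension \(\sigma\) of length \(N_n\) such that \(x\circ\sigma\notin E_n\) for all \(x\in Q\).
\end{itemize}
We call such a \(\sigma\) a \emph{witness} for \(\rho_1^n\).
By compactness, the property that a clopen set misses \(Q\) is r.e. Thus \(T\) is an r.e.~tree, and \(\tau\) is a path of it.

\smallskip\noindent\emph{The estimate.}
Put \(b_n=\#B_n(T)\). Then \(b_n\le n\), and every element of \(B_n(T)\) exceeds \(n_0\).
Fix \(M\) and let \(\beta=\sum_{n\le M}p_nb_n\).
For each \(n\le M\) and each \(i\in B_n(T)\), choose two members of \(T\) of length \(n\) that first differ at \(i\).
For each \(n\) this gives a list \(\rho_{n,1},\ldots,\rho_{n,2b_n}\), possibly with repetitions. Choose a witness \(\sigma_{n,j}\) for each \(\rho_{n,j}\).

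For \(|v|=n\le M\) and \(1\le j\le 2b_n\) define
\begin{align*}
G_{v,j}&=\{x\mid j\text{ is the least index with }x\circ\rho_{n,j}=v\},\qquad G_v=\bigcup_jG_{v,j},\\
h_{v,j}&=p_n\prod_{r=1}^{g(n)}\bigl(1+\chi_{\sigma_{n,j}(I_{v,r})}\bigr),\qquad
f_v=\sum_j\one_{G_{v,j}}\,(h_{v,j}-p_n).
\end{align*}
The function \(h_{v,j}\) takes values in \(\{0,1\}\). For \(x\in G_{v,j}\) it equals 1 exactly when \(x\circ\sigma_{n,j}\in E_n\).
Therefore
\begin{equation}\label{onQ}
f_v=-p_n\one_{G_v}\quad\text{on }Q.
\end{equation}

Since \(\sigma_{n,j}\) is injective, the sets \(\sigma_{n,j}(I_{v,r})\), \(r\le g(n)\), are disjoint and have \(m_v\) elements each.
So \(h_{v,j}-p_n\) has degrees in \([m_v,g(n)m_v]\).
The set \(G_{v,j}\) depends on at most \(2b_nn\le2n^2\) coordinates.
Thus \(\one_{G_{v,j}}(h_{v,j}-p_n)\) has degrees in \(J_v\).
It follows that the functions \(f_v\) are pairwise orthogonal. Since \(0\notin J_v\), it also follows that \(\int_{G_{v,j}}(h_{v,j}-p_n)\,d\lambda=0\).
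For fixed \(v\) the sets \(G_{v,j}\) are disjoint, and \((h-p)^2=(1-2p)(h-p)+p(1-p)\) for \(h\in\{0,1\}\). Hence
\begin{equation}\label{norm}
\int f_v^2\,d\lambda=p_n(1-p_n)\lambda(G_v).
\end{equation}
Let
\[Z(x)=\sum_{1\le|v|\le M}p_{|v|}\one_{G_v}(x)=\sum_{n\le M}p_n\,\#\{x\circ\rho_{n,j}\mid 1\le j\le2b_n\}.\]
Then \(Z\le2\beta\). By (\ref{onQ}), orthogonality and (\ref{norm}),
\begin{equation}\label{upper}
\int_QZ^2\,d\lambda\le\int\Bigl(\sum_vf_v\Bigr)^2d\lambda=\sum_v\int f_v^2\,d\lambda\le\int Z\,d\lambda\le2\beta .
\end{equation}

For a lower bound, let \(\rho,\rho'\) be the pair chosen for \(i\in B_n(T)\). The numbers \(\rho(i),\rho'(i)\) are distinct and exceed \(c\).
If \(x_{\rho(i)}\ne x_{\rho'(i)}\), then \(x\circ\rho\) and \(x\circ\rho'\) first differ at \(i\).
By (\ref{pair}) this happens on a subset of \(Q\) of measure at least \(\lambda(Q)/4\).
A binary tree with \(k\ge1\) leaves has \(k-1\) branching nodes, so the number of strings in \(\{x\circ\rho_{n,j}\}_j\) is at least the number of \(i\) for which it happens.
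Integrating gives \(\int_QZ\,d\lambda\ge\beta\lambda(Q)/4\).
By the Cauchy-Schwarz inequality and (\ref{upper}),
\[\bigl(\beta\lambda(Q)/4\bigr)^2\le\lambda(Q)\cdot2\beta .\]
Thus \(\beta\le32/\lambda(Q)\) for every \(M\).
\qed

\medskip
Lemma~\ref{tree} does not bound the width of \(T\). The next lemma shows that the bound on branching levels is enough.

\begin{lemma}\label{triv}
Let \(T\) be an r.e.~tree with \(\sum_np_n\,\#B_n(T)<\infty\). Then every path \(\tau\) of \(T\) satisfies \(K(\tau_1^n)\le K(n)+O(1)\).
\end{lemma}
Proof)
Let \(T_1\subset T_2\subset\cdots\) be a computable sequence of finite trees with union \(T\). Put
\[p(i,l)=\sum_{n=i}^lp_n,\qquad a_{i,s}=\sum_{n:\,i\in B_n(T_s)}p_n,\qquad a_i=\sum_{n:\,i\in B_n(T)}p_n .\]
The rationals \(a_{i,s}\) are computable and increase to \(a_i\) as \(s\to\infty\). By hypothesis \(\sum_ia_i<\infty\).
Since \(T_s\) is closed under prefixes, we have:
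\begin{itemize}
\item[\((*)\)] if two members of \(T_s\) of length at least \(l\) first differ at \(i\le l\), then \(a_{i,s}\ge p(i,l)\).
\end{itemize}

Let \(\alpha_i=\sum_{n<i}p_n\). The intervals \((\alpha_i,\alpha_i+3a_i)\) are uniformly effectively open and have summable lengths.
By (A), only finitely many of them contain \(\alpha\).
As \(\alpha-\alpha_i=p(i,\infty)>0\), there is \(e\) such that
\begin{equation}\label{tail}
p(i,\infty)>2a_i\qquad(i>e).
\end{equation}

Put \(s_0=l_0=0\). For \(k=1,2,\ldots\), search for \(s_k>s_{k-1}\) and \(\rho^k\in T_{s_k}\) such that \(\rho^k\) extends \(\tau_1^e\), has length \(l_k>l_{k-1}\), and satisfies
\begin{equation}\label{wait}
p(i,l_k)>2a_{i,s_k}\qquad(e<i\le k).
\end{equation}
By (\ref{tail}), every sufficiently long prefix of \(\tau\) qualifies at every sufficiently late stage. So each search ends, and \((\rho^k)_k\) is computable. Note that \(l_k\ge k\).

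Let \(H\) be the set of \(k\) for which \(\rho^k\) and \(\rho^{k+1}\) differ within their first \(k\) places. For \(k\in H\), let \(i_k\) be the place of the first difference. Then \(e<i_k\le k\).
By \((*)\) and (\ref{wait}),
\[a_{i_k,s_{k+1}}\ge p(i_k,l_k)>2a_{i_k,s_k},\]
and therefore
\[p(i_k,k)\le p(i_k,l_k)\le2\,(a_{i_k,s_{k+1}}-a_{i_k,s_k}).\]
For fixed \(i\), the increments \(a_{i,s_{k+1}}-a_{i,s_k}\) are nonnegative and sum to at most \(a_i\). Hence \(\sum_{k\in H}p(i_k,k)\le2\sum_ia_i\).

Let \(L_n=\{(\rho^k)_1^n\mid k\ge n\}\). These sets are uniformly r.e., and
\[\#L_n\le1+\#\{k\in H\mid i_k\le n\le k\}.\]
Consequently \(\sum_np_n\,\#L_n\le\alpha+2\sum_ia_i<\infty\).
By (B), the members of \(L_n\) have complexity at most \(g(n)+O(1)\).

It remains to show that \(\tau_1^n\in L_n\).
By (\ref{tail}) we can choose \(k\ge n\) so large that \(p(i,l_k)>a_i\) whenever \(e<i\le n\).
Both \(\rho^k\) and \(\tau_1^{l_k}\) belong to \(T\) and extend \(\tau_1^e\).
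If they first differed at some \(i\le n\), then \((*)\) would give \(a_i\ge p(i,l_k)\), which is false.
So \(\tau_1^n\in L_n\), and (\ref{sol}) completes the proof.
\qed

\medskip\noindent
Proof of Proposition~\ref{ml})
(i)\(\Rightarrow\)(ii).
Code the graph of \(\tau\) as a binary sequence, using a computable pairing in which the code of \((i,j)\) is at least \(i\).
The first \(n\) bits of this sequence can be computed from \(\tau_1^n\), so it is \(K\)-trivial. By (C), \(\R=\R^\tau\).
The map \(x\mapsto x\circ\tau\) preserves \(\lambda\) and is computable from \(\tau\).
Hence the preimage of a test relative to \(\tau\) is again such a test, and the map sends \(\R^\tau\) into \(\R^\tau\). This gives (ii).

The implications (ii)\(\Rightarrow\)(iii)\(\Rightarrow\)(iv) are immediate, and (iv)\(\Rightarrow\)(i) follows from Lemmas~\ref{tree} and \ref{triv}.

Finally let \(\tau\) list the ones of \(y\) in increasing order.
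Since \(\tau(n)\ge n\), the string \(y_1^n\) can be computed from \(\tau_1^n\). So (i) implies that \(y\) is \(K\)-trivial.
If \(y\) is \(K\)-trivial, then \(\R=\R^y=\R^\tau\) by (C), and (ii) follows as above.
\qed

\medskip
A noncomputable sequence that is random for a computable probability computes a member of \(\R\) (the Levin-Kautz theorem, see \cite{DH10}). By (C) it is not \(K\)-trivial.
Thus (T1) is a special case of Proposition~\ref{ml}.

We turn to complexity rate. For an injection \(\tau\) define
\[\hat K(\tau_1^n)=\min\{K(\sigma)+d(\sigma,\tau_1^n)\mid\sigma\in\Nb^n\text{ injective}\}.\]
This is the cost of describing \(\tau_1^n\) when each wrong entry is charged one bit.

\begin{proposition}\label{rate}
For an injection \(\tau:\Nb\to\Nb\) the following are equivalent:\\
(i) \(\lim_n\hat K(\tau_1^n)/n=0\).\\
(ii) \(\forall x\in\R\ \ x\circ\tau\in\D\).
\end{proposition}

The strings in the test of Lemma~\ref{tree} are too long to affect the complexity rate. We replace that test by a probabilistic construction.

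\begin{lemma}\label{sets}
For all sufficiently large \(n\) and all rational \(q\in(0,1)\), there is \(E\subset\{0,1\}^n\) with \(\#E\le2q2^n\) such that for all injective \(\sigma,\sigma'\in\Nb^n\),
\begin{equation}\label{cov}
\int\bigl(\one_E(x\circ\sigma)-q\bigr)\bigl(\one_E(x\circ\sigma')-q\bigr)\,d\lambda\ \le\ 2^{1-d(\sigma,\sigma')/3}.
\end{equation}
The threshold for \(n\) does not depend on \(q\), and \(E\) can be computed from \(n\) and \(q\).
\end{lemma}
Proof)
After renaming coordinates, it suffices to consider \(\sigma,\sigma'\) with values in \(\{1,\ldots,2n\}\). There are at most \((2n)^{2n}\) such pairs.
In particular, if \(E\) exists it can be found by exhaustive search.

Put each string into \(E\) independently with probability \(q\).
Fix \(\sigma,\sigma'\), let \(d=d(\sigma,\sigma')\), and let \(\varphi(E)\) be the integral in (\ref{cov}).
Its expectation is \(q(1-q)\lambda\{x\mid x\circ\sigma=x\circ\sigma'\}\).
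Among the \(d\) nontrivial equations \(x_{\sigma(i)}=x_{\sigma'(i)}\), each shares a variable with at most two others.
So we can pick at least \(d/3\) of them with pairwise disjoint variables. Hence the expectation is at most \(2^{-d/3}\).

Adding or removing one string changes the integrand by at most 1, on a set of measure at most \(2^{1-n}\).
McDiarmid's inequality \cite{mcdiarmid89} states that if a function of \(m\) independent variables changes by at most \(\delta\) when one variable is changed, then it exceeds its mean by \(t\) or more with probability at most \(\exp(-2t^2/(m\delta^2))\).
Take \(m=2^n\), \(\delta=2^{1-n}\) and \(t=2^{-n/3}\le2^{-d/3}\).
Then (\ref{cov}) fails for the given pair with probability at most \(\exp(-2^{n/3-1})\).
For large \(n\), the sum of these probabilities over all pairs is less than \(1/2\).
By Markov's inequality, \(\#E>2q2^n\) has probability at most \(1/2\). So a suitable \(E\) exists.
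\qed

\medskip\noindent
Proof of Proposition~\ref{rate})
(i)\(\Rightarrow\)(ii).
Let \(V_c\) be the set of \(x\) such that \(K(\sigma)+K(x\circ\sigma)<|\sigma|-c\) for some finite injective \(\sigma\).
These sets are uniformly effectively open, and
\[\lambda(V_c)\le\sum_{\sigma,v}2^{-K(\sigma)-K(v)-c}\le2^{-c}.\]
So each \(x\in\R\) avoids some \(V_c\).
Let \(\sigma_n\) attain the minimum in \(\hat K(\tau_1^n)\). By (i), \(K(x\circ\sigma_n)\ge n-o(n)\) and \(d(x\circ\sigma_n,x\circ\tau_1^n)=o(n)\).
Now (D) gives \(x\circ\tau\in\D\).

(ii)\(\Rightarrow\)(i).
Fix a rational \(\epsilon\in(0,1)\) and put \(q_n=2^{-\lceil\epsilon n/8\rceil}\).
For large \(n\) let \(E_n\) be given by Lemma~\ref{sets} with \(q=q_n\), and for the other \(n\) let \(E_n=\emptyset\).
Members of \(E_n\) have complexity at most \(n-\epsilon n/8+O(\log n)\). So a sequence in \(\D\) has a prefix in \(E_n\) for only finitely many \(n\).
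By (ii) and Lemma~\ref{cover}, there is an effectively closed \(Q\) with \(\lambda(Q)>0\) such that, for all large \(n\), the sequence \(\tau_1^n\) belongs to
\[A_n=\{\sigma\in\Nb^n\text{ injective}\mid\forall x\in Q\ \ x\circ\sigma\notin E_n\}.\]
The sets \(A_n\) are uniformly r.e. Enumerate \(A_n\), and keep an element if its distance from every element kept earlier exceeds \(\epsilon n\).

Let \(n\) be large and let \(\sigma_1,\ldots,\sigma_M\) be distinct kept elements.
The function \(\sum_j(\one_{E_n}(x\circ\sigma_j)-q_n)\) equals \(-Mq_n\) on \(Q\).
Integrating its square and using (\ref{cov}) for the cross terms, we get
\[\lambda(Q)M^2q_n^2\le M+M^2\,2^{1-\epsilon n/3}.\]
Since \(q_n^2\ge2^{-\epsilon n/4-2}\), the last term is at most half of the left side once \(n\) is large, independently of \(M\).
Hence \(M\le2^{\epsilon n/4+3}/\lambda(Q)\).
A kept element is determined by \(n\) and its index, so it has complexity at most \(\epsilon n/4+O(\log n)\).
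Some kept element is within distance \(\epsilon n\) of \(\tau_1^n\).
Thus \(\hat K(\tau_1^n)\le2\epsilon n\) for large \(n\). As \(\epsilon\) is arbitrary, (i) follows.
\qed

\medskip
For selectors we obtain (T2) without its hypotheses.

\begin{proposition}\label{sel}
For a selector \(y\) the following are equivalent:\\
(i) \(\underline d(y)>0\) and \(\lim_nK(y_1^n)/n=0\).\\
(ii) \(\forall x\in\D\ \ \lim_nK(x_1^n/y_1^n\mid y_1^n)/|x_1^n/y_1^n|=1\).\\
(iii) \(\forall x\in\D\ \ x/y\in\D\).\\
(iv) \(\underline d(y)>0\) and \(\forall x\in\R\ \ x/y\in\D\).
\end{proposition}
Proof)
Let \(\tau\) list the ones of \(y\) in increasing order, and let \(m=m(n)=\sum_{i\le n}y_i\).

(i)\(\Rightarrow\)(ii). This is essentially the argument of \cite{takahashi11}.
The string \(x_1^n\) is determined by \(y_1^n\), the selected bits and the other \(n-m\) bits. So
\[K(x_1^n)\le K(y_1^n)+K(x_1^n/y_1^n\mid y_1^n)+n-m+O(1).\]
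For \(x\in\D\) this gives \(m-o(n)\le K(x_1^n/y_1^n\mid y_1^n)\le m+O(1)\).
Since \(\underline d(y)>0\), the error \(o(n)\) is \(o(m)\).

(ii)\(\Rightarrow\)(iii).
We have \(x_1^n/y_1^n=(x/y)_1^m\), and \(m(n)\) takes every positive value.
Dropping the condition \(y_1^n\) lowers the complexity by at most \(O(1)\), and \(K((x/y)_1^m)\le m+O(\log m)\).

(iii)\(\Rightarrow\)(iv).
Since \(\R\subset\D\), we only have to show \(\underline d(y)>0\).
Otherwise \(\tau(j)/j\) is unbounded. Choose \(j_k\) with \(j_{k+1}\ge2j_k\) and \(\tau(j_k)\ge kj_k\), and let
\[F=\bigcup_k\{\tau(j)\mid j_k<j\le2j_k\}.\]
If \(\tau(j_k)\le n<\tau(j_{k+1})\), then \(F\) has at most \(j_1+\cdots+j_k\le2n/k\) elements up to \(n\). So \(F\) has density zero.
Take a random sequence and replace its bits on \(F\) by zeros. By (D), the resulting \(x\) is in \(\D\).
But \((x/y)_1^{2j_k}\) ends with \(j_k\) zeros, so its complexity is at most \(j_k+O(\log j_k)\). Thus \(x/y\notin\D\), contrary to (iii).

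(iv)\(\Rightarrow\)(i).
By Proposition~\ref{rate} there are \(\sigma_n\in\Nb^n\) with \(K(\sigma_n)=o(n)\) and \(d(\sigma_n,\tau_1^n)=o(n)\).
Let \(u_n\in\{0,1\}^n\) have its ones at those values of \(\sigma_n\) that are at most \(n\).
Then \(K(u_n)=o(n)\). Since \(\tau(i)>n\) for \(i>n\), we also have \(d(u_n,y_1^n)\le2d(\sigma_n,\tau_1^n)\).
By (D), \(K(y_1^n)=o(n)\).
\qed

\begin{example}\label{counter}
Take \(w\in\R\). Put \(y_{2^k}=w_k\) for \(k\ge1\), and \(y_i=1\) at all other places.
Then \(y\) has density one and Kamae entropy zero, and \(K(y_1^n)=O(\log n)\). It also satisfies the hypotheses of (T1) and (T2).
Since \(y\) computes \(w\), it is not \(K\)-trivial by (C).
So selection by \(y\) preserves normality and maps \(\D\) into \(\D\), but \(x/y\notin\R\) for some weakly 2-random \(x\).
\end{example}

\begin{example}
There are noncomputable \(K\)-trivial sequences \(y\), see \cite{DH10}. Each of them is a selector with \(x/y\in\R^y\) for all \(x\in\R\).
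So (T1) becomes false if its hypothesis is simply deleted.
\end{example}

\section{Discussion}
Proposition~\ref{ml} shows that the right side of (\ref{conj}) implies the left side for every selector.
Example~\ref{counter} shows that the converse fails under the density assumption of the Kamae-Weiss theorem, and under the hypotheses of (T1) and (T2).
A restriction on \(y\) makes the conjecture true exactly when all the admitted selectors of complexity rate zero are \(K\)-trivial.

Takahashi observed that the two sides of (\ref{conj}) refer to different notions of randomness. Our results supply the matching condition for each side.
Preservation of \(\R\) corresponds to \(K\)-triviality.
For \(\underline d(y)>0\), complexity rate zero corresponds to mapping \(\R\) into \(\D\), or equivalently \(\D\) into \(\D\).

The converse parts of (T1) and (T2) are proved by compressing \(y\) into a random sequence, which needs the probability \(P\).
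Here we instead enumerate all candidates for \(\tau\) that are compatible with one closed set of positive measure.
For addition, as in \cite{KM17}, distinct candidates send \(x\) to distinct strings.
For selection, candidates that differ in a single place give only two strings, however many such candidates there are.
This is why Lemma~\ref{tree} counts branching levels, and why Lemma~\ref{triv} is needed.
The proof of Lemma~\ref{triv} uses two known devices: covering a random left-r.e.~real by intervals, as in Ku\v cera and Slaman \cite{KS01}, and charging the changes of an approximation to an additive cost function, as in Nies \cite{nies17}.

\begin{thebibliography}{99}
\bibitem{BDNM15} L.~Bienvenu, R.~Downey, A.~Nies, and W.~Merkle. Solovay functions and their applications in algorithmic randomness. \emph{J. Comput. System Sci.}, 81, 2015. arXiv:1603.08351.
\bibitem{BM12} L.~Bienvenu and J.~S. Miller. Randomness and lowness notions via open covers. \emph{Ann. Pure Appl. Logic}, 163, 2012.
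\bibitem{DH10} R.~G. Downey and D.~R. Hirschfeldt. \emph{Algorithmic Randomness and Complexity}. Springer, 2010.
\bibitem{kamae73} T.~Kamae. Subsequences of normal sequences. \emph{Israel J. Math.}, 16:121--149, 1973.
\bibitem{KiharaMiyabe} T.~Kihara and K.~Miyabe. Unified characterizations of lowness properties via Kolmogorov complexity. \emph{Arch. Math. Logic}, 54, 2015.
\bibitem{KS01} A.~Ku\v cera and T.~A. Slaman. Randomness and recursive enumerability. \emph{SIAM J. Comput.}, 31:199--211, 2001.
\bibitem{KM17} R.~Kuyper and J.~S. Miller. Nullifying randomness and genericity using symmetric difference. \emph{Ann. Pure Appl. Logic}, 168, 2017.
\bibitem{lambalgen87} M.~van Lambalgen. \emph{Random Sequences}. PhD thesis, Universiteit van Amsterdam, 1987.
\bibitem{mcdiarmid89} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge Univ. Press, 1989.
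\bibitem{MN13} A.~Melnikov and A.~Nies. \(K\)-triviality in computable metric spaces. \emph{Proc. Amer. Math. Soc.}, 141, 2013.
\bibitem{nies05} A.~Nies. Lowness properties and randomness. \emph{Adv. Math.}, 197:274--305, 2005.
\bibitem{nies09} A.~Nies. \emph{Computability and Randomness}. Oxford Univ. Press, 2009.
\bibitem{nies17} A.~Nies. Calculus of cost functions. arXiv:1703.01577, 2017.
\bibitem{takahashi11} H.~Takahashi. Algorithmic analogies to Kamae-Weiss theorem on normal numbers. arXiv:1106.3153, 2011.
\bibitem{takahashi12} H.~Takahashi. Algorithmic randomness and stochastic selection function. arXiv:1205.5504, 2012.
\bibitem{weiss71} B.~Weiss. Normal sequences as collectives. In \emph{Proc. Symp. on Topological Dynamics and Ergodic Theory}. Univ. of Kentucky, 1971.
\end{thebibliography}

\end{document}
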